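# How Many States Does the Curse of Horizon Need? Sharp Limits for Marginalized Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalized importance sampling (MIS) achieves an off-policy evaluation error polynomial in the horizon $H$, provided that the marginal state weights are bounded. These weights depend on the unknown dynamics. We ask what can be guaranteed in a nonstationary MDP from two known quantities alone: the number of states $S$ and a two-sided bound $1/\tau\le\pi/\mu\le\tau$ on the action ratios. Let $\gamma=\log\tau/\log(1+\tau)$. We show that the minimax number of episodes is polynomial in $H$ for two states, is $\exp(H^{\gamma+o(1)})$ for three states, and is

$$
\exp\left(\frac{H}{\log H\cdot(\log^{(S-3)}H)^{1/\gamma-1+o(1)}}\right)
$$

for every fixed $S\ge4$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. The full curse of horizon, $e^{\Theta(H)}$, appears exactly when $S$ is at least of order $\log H$. The lower bounds hold for all estimators, and clipped MIS attains the upper bounds.

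## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy $\pi$ from episodes logged under a behavior policy $\mu$. In a cautious deployment, $\pi$ is a bounded reweighting of $\mu$: no action becomes more than $\tau$ times more or less likely. Even then, trajectory importance sampling [Precup et al., 2000] can have variance exponential in the horizon.

Marginalization replaces the product of action ratios by a ratio of state distributions [Liu et al., 2018]. Xie, Ma and Wang [2019] develop this idea for nonstationary MDPs with few states and arbitrary actions, and motivate it with an example whose ratios are bounded on both sides. For sufficiently many episodes $n$, their MIS estimator has mean-squared error (MSE) $O(\tau_a\tau_sH^3/n)$, where $\tau_a$ and $\tau_s$ bound the action and state weights. Later work improves the leading term [Yin and Wang, 2020; Kallus and Uehara, 2020] but still assumes control of the state weights. Unlike $\tau_a$, the quantity $\tau_s$ cannot be read off the policies. Can a small state space take its place?

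The exponential lower bounds we know of do not answer this question. The combination lock [Li et al., 2015] uses a target that gives some logged actions probability zero. The tree MDPs of Jiang and Li [2016] have exponentially many states. Recent constructions with few states hide the state and use history-dependent logging [Jajoo, 2026; Luo et al., 2026].

Under a two-sided bound, a state can be much rarer under $\mu$ than under $\pi$ only if the dynamics accumulate evidence about which policy is running. The $S$ states are their only memory, so the question is one of finite-memory hypothesis testing. Cover [1969] and Koplowitz [1975] showed that time-varying machines with four and three states can have vanishing error; see the survey of Berg et al. [2023]. Work on the coin problem treats vanishing bias at constant error [Brody and Verbin, 2010; Steinberger, 2013; Braverman et al., 2021]. We need the opposite regime, the smallest error at a fixed bias. To our knowledge its rate had not been determined for any $S\ge3$.

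We determine this rate for every fixed $S$, and with it the sample complexity of OPE. Several ingredients are classical:

- The hard instances use tribes [Ben-Or and Linial, 1985] and AND–OR amplification [Moore and Shannon, 1956; Valiant, 1984].
- The product of two error exponents appears as a complexity measure in Moore and Shannon [1956] and Boppana [1985].
- The reduction to one biased coin is that of Kairouz et al. [2015], and the optimality of likelihood-ratio rules is due to Cover et al. [1976].

The main new step is an argument that removes one state at a time while losing only a constant factor in the exponent. Brody and Verbin and Steinberger also induct on the number of states, but through random restrictions.

Section 2 sets up the problem and Section 3 describes the hard instances. Section 4 states the results and outlines the proof, and Section 5 concludes. Complete proofs are in the appendix.

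## 2 Problem formulation

**Symbols and notations.** We consider episodic MDPs with horizon $H$, at most $S$ states per step, an arbitrary action space, and time-dependent transitions and rewards. Policies are Markov. We write $d_t^\pi,d_t^\mu$ for the state distributions at step $t$, $V_t^\pi$ for the value function, and $v^\pi$ for the expected total reward.

Logarithms are natural, and $\log^{(0)}x=x$. We fix $\tau>1$ and put

$$
\theta=\frac{\tau}{1+\tau},\qquad \gamma=\frac{\log\tau}{\log(1+\tau)}\in(0,1),\qquad \kappa=\frac1{1-\gamma},
$$

so that $\theta^\kappa=1-\theta$. Constants $c,C>0$ may change between lines. They may depend on $\tau$, and on $S$ when $S$ is fixed.

**Assumptions.**

- A1. Rewards lie in $[0,1]$.
- A2. Both policies are known, and $1/\tau\le\pi_t(a|s)/\mu_t(a|s)\le\tau$ for all $t,s,a$.

Nothing is assumed about the state distributions.

**Problem setup.** We observe $n$ independent episodes from $\mu$. Let $N(S,H)$ be the least $n$ for which some estimator has $\mathbb E(\hat v-v^\pi)^2\le1$ on all such instances.

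We recall the MIS estimator of Xie et al. Let $n_{t,s}$ count the visits to $s$ at step $t$, and let $\rho_t^{(i)}$ be the action ratio in episode $i$. Put

$$
\hat M_t(s,s')=\frac1{n_{t,s}}\sum_{i:\,s_t^{(i)}=s}\rho_t^{(i)}\mathbf 1(s_{t+1}^{(i)}=s'),\qquad
\hat r_t(s)=\frac1{n_{t,s}}\sum_{i:\,s_t^{(i)}=s}\rho_t^{(i)}r_t^{(i)},
$$

with both equal to zero when $n_{t,s}=0$. Starting from the empirical initial distribution, set $\hat d_{t+1}=\hat d_t\hat M_t$. The estimate is $\sum_t\langle\hat d_t,\hat r_t\rangle$, clipped to $[0,H]$.

## 3 Hard Instances for OPE

A *program* of length $H$ and width $S$ has layers $\mathcal X_0,\dots,\mathcal X_H$ of at most $S$ states each, and maps $\delta_t:\mathcal X_{t-1}\times\{0,1\}\to\mathcal X_t$. Here $\mathcal X_0$ is a single start state and $\mathcal X_H=\{0,1\}$. On input bits $\xi_1,\dots,\xi_H$, its run is $X_t=\delta_t(X_{t-1},\xi_t)$. We also use the name of a program for its acceptance event $F=\{X_H=1\}$.

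A program is *monotone* if its layers are totally ordered, with $0<1$ in the last, and each $\delta_t$ is nondecreasing in both arguments.

Let $P$ and $Q$ make the bits independent with means $\theta$ and $1-\theta$, respectively. The two error exponents are

$$
\alpha(F)=\log\frac1{P(F^c)},\qquad \beta(F)=\log\frac1{Q(F)}.
$$

An $(\alpha,\beta)$-*test* is a program with $\alpha(F)\ge\alpha$ and $\beta(F)\ge\beta$.

Reading the bits as actions turns a program into an MDP satisfying A2, with $P$ the target and $Q$ the behavior policy. If an unknown reward is placed behind the accepting state, the target collects it often, but the data reveal it only once in $e^{\beta(F)}$ episodes.

We build tests from two operations.

- **Duality.** Complementing the input bits and the output exchanges $\alpha$ and $\beta$. Reversing the order of each layer preserves monotonicity.
- **Conjunction.** Run $m$ copies in sequence, using one extra state to record a rejection. An $(\alpha,\beta)$-test becomes an $(\alpha-\log m,\,m\beta)$-test.

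Each additional state buys one more alternation. Our upper bounds show that no MDP makes substantially better use of its states.

## 4 Theoretical Analysis of the Sample Complexity

**Example 1 (Three states).** Let $\pi$ and $\mu$ play action 1 with probabilities $2/3$ and $1/3$. Split the episode into $m$ blocks of $k=\lceil\log_3(2m)\rceil$ steps. The agent fails permanently if some block contains only zeros. Three states suffice: failed, only zeros so far in this block, and safe for this block. The target survives with probability at least $1/2$, while the behavior policy survives with probability

$$
\big(1-(2/3)^k\big)^m=\exp\big(-\Theta(m^{\log_32})\big).
$$

The exponent in this example is optimal.

**Theorem 4.1.** *Fix $\tau>1$ and let $H\to\infty$.*

1. *$N(2,H)\le H^{O(1)}$.*
2. *$c\,(H/\log H)^\gamma\le\log N(3,H)\le C\,H^\gamma\log H$.*
3. *For every fixed $S\ge4$,*
$$
\log N(S,H)=\frac{H}{\log H\cdot(\log^{(S-3)}H)^{1/\gamma-1+o(1)}}.
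$$

*Clipped MIS attains the upper bounds. The lower bounds hold with two actions and known deterministic transitions, even if the permitted MSE is $H^2/200$.*

**Theorem 4.2.** *For $3\le S\le H$, we have $\log N(S,H)\le CSH/\log H$, where $C$ depends only on $\tau$. If $S=\Omega(\log H)$, then $\log N(S,H)=\Theta(H)$.*

**Dependence on $S$.** For $\tau=2$, the first cases are as follows.

| $S$ | $\log N(S,H)$ |
|---|---|
| 2 | $O(\log H)$ |
| 3 | $H^{0.630\ldots+o(1)}$ |
| 4 | $H/(\log H)^{1.584\ldots+o(1)}$ |
| 5 | $H/\big(\log H\,(\log\log H)^{0.584\ldots+o(1)}\big)$ |

The hierarchy never collapses: for each fixed $S\ge2$, $N(S+1,H)$ eventually exceeds every fixed power of $N(S,H)$.

**Dependence on the state weights.** The coverage assumptions of Xie et al. can be replaced by A2, while keeping a polynomial sample size, precisely when $S\le2$. Their time-varying experiment has two states and satisfies A2. With one more state, no estimator has such a guarantee.

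**Optimality of MIS.** On the scale of $\log N$, MIS is optimal to the precision of Theorem 4.1. It needs only $e^{o(H)}$ episodes whenever $S=o(\log H)$, without any assumption on the state weights.

### 4.1 Proof Sketch

The constructions come from Section 3. The difficult direction is to show that a state which is reasonably likely under $\pi$ cannot be too rare under $\mu$. This reduces to monotone programs (Lemma C.1), where three obstacles remain.

1. *Global dependence.* Acceptance can depend on the whole input, so it does not factor over time.
2. *Removing a state.* An induction needs subprograms of smaller width.
3. *Two exponents.* Each subprogram can trade one error against the other.

**Following a quantile.** Condition $P$ on acceptance, and mark the $\lambda$-quantile of the state in each layer. We cut time into short blocks and require each block to carry the marked state to the next marked state or higher. These events are independent, and together they imply acceptance.

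**Reflecting at the lowest state.** We arrange that the lowest state is absorbing. It is unlikely to be reached within a block, so we reflect the run away from it. This removes one state, and Harris's inequality controls the cost.

**Averaging over the quantile.** We draw $\log\lambda$ uniformly. A given block event $G$ is needed on a range of length about $\alpha(G)$ at most, and it costs $\beta(G)$. Only the product $\alpha(G)\beta(G)$ therefore matters. For $S\ge5$, the largest such product per step, at width $S$ and length $H$, is controlled by the same quantity at width $S-1$ and length of order $\log H$. This recursion produces the iterated logarithms.

## 5 Conclusions

Small state spaces and two-sided action overlap always weaken the curse of horizon, but they remove it only for two states. From three states on, polynomial guarantees for OPE require a further assumption on the instance. Our bounds leave a factor polylogarithmic in $H$ in $\log N(3,H)$, and an $o(1)$ in the exponent of the innermost logarithm for $S\ge4$. The hard instances use time-varying transitions, and we make no claim about time-invariant MDPs with $S$ states.

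# Appendix

## A Standard inequalities

Harris's inequality [Harris, 1960] states that increasing events under a product measure satisfy $Q(A\cap G)\ge Q(A)Q(G)$. For probability measures $R,P$ and an event $G$, we also use

$$
|R(G)-P(G)|\le\sqrt{\mathrm{KL}(R\|P)/2},\qquad
R(G)\log\frac1{P(G)}\le \mathrm{KL}(R\|P)+\log2. \tag{A.1}
$$

If $R(G)=1$, then $P(G^c)\le\log(1/P(G))\le\mathrm{KL}(R\|P)$. Finally, every nonempty event $G$ on $T$ bits satisfies

$$
\beta(G)\le T\log(1+\tau),\qquad Q(G)\le\tau^TP(G). \tag{A.2}
$$

## B Theoretical analysis of programs

Define

$$
K_S(H,u)=\sup\{\beta(F):P(F)\ge e^{-u}\},\qquad
J_S(H)=\sup\{\alpha(F)\beta(F):F\text{ nonconstant}\},
$$

where $F$ ranges over monotone programs of width $S$ and length at most $H$. Shorter programs can be padded with identity steps.

A *survival program* is a monotone program in which the lowest state of each layer $t\ge1$, called dead, leads only to dead states. All other states are live.

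**Lemma B.1.** *Let $F$ be monotone, with width $S$ and length $H$. There are survival programs $F'$ and $F''$ of width $S$ and length at most $H$ such that:*

1. *$P(F')\ge P(F)/H$ and $Q(F')\le Q(F)$;*
2. *if $F$ is nonconstant, then so is $F''$, and $\alpha(F'')\beta(F'')\ge\alpha(F)\beta(F)/4$.*

*Proof.* Write $\bot_t,\top_t$ for the extreme states of layer $t$. Conditioning on a state means starting the run there.

(1) For $0\le t<H$, let $F_t$ be the event that the run from $\bot_t$ avoids $\bot_{t+1},\dots,\bot_H$. This is a survival program, and $F_t\subseteq F$ by monotonicity. Considering the last visit to a lowest state gives $F=\bigcup_tF_t$. Take the $F_t$ of largest $P$-probability.

(2) Write $\alpha,\beta$ for the exponents of $F$. Let $t$ be the last time at which

$$
Q(F\mid\top_t)\le e^{-\beta/2}\quad\text{or}\quad P(F^c\mid\bot_t)\le e^{-\alpha/2}.
$$

Both conditions hold at time $0$, and neither holds at time $H$. By duality, assume the first holds at $t$. Let $F''$ be the event that the run from $\top_t$ avoids all later lowest states. Then $Q(F'')\le e^{-\beta/2}$.

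Each later lowest state rejects with $P$-probability above $e^{-\alpha/2}$. Hence

$$
e^{-\alpha}\ge P(F^c\mid\top_t)\ge e^{-\alpha/2}\big(1-P(F'')\big),
$$

which gives $\alpha(F'')\ge\alpha/2$. ∎

**Localizing to short blocks.** In a survival program that accepts some input, the *reflected run* moves to the lowest live state whenever it would die. It is monotone and uses at most $S-1$ states per layer. It is never below the original run, and the two agree until the original dies.

Fix $S\ge3$, an integer $T\ge1$, and reals $L>0$ and $\zeta\in(0,1)$. Define two block costs.

- $B$ is the supremum of $\beta(A)$ over survival programs $A$ of width $S$ and length at most $T$ with $P(A^c)\le\zeta$.
- $W$ is the supremum of $w\beta(G)$ over $0<w\le L$ and monotone programs $G$ of width $S-1$ and length at most $T$ for which some input law $R'$ satisfies

$$
\mathrm{KL}(R'\|P)\le\zeta,\qquad R'(G^c)\le e^{-w}. \tag{B.1}
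$$

Note that (B.1) forces $G$ to be nonempty.

**Lemma B.2 (Localization).** *Let $F$ be a survival program of width $S$ and length $H$ with $P(F)=e^{-u}$. Put $k=\lfloor ue^L/\zeta\rfloor$. Then*

$$
\beta(F)\le k\log(1+\tau)+\big(k+\lceil H/T\rceil\big)\Big(B+\frac{2SW}{L}\Big).
$$

*Proof.* Let $R=P(\cdot\mid F)$, and let $D_t$ be the relative entropy of $R$ with respect to $P$ on the first $t$ bits. It increases from $D_0=0$ to $D_H=u$.

Put $\varepsilon=\zeta e^{-L}$, and call step $t$ special if $\lfloor D_t/\varepsilon\rfloor>\lfloor D_{t-1}/\varepsilon\rfloor$. There are at most $k$ special steps. Delete them, and also cut time at multiples of $T$. This leaves at most $k+\lceil H/T\rceil$ blocks $(s,t]$, each with $t-s\le T$ and $D_t-D_s\le\varepsilon$.

For $\lambda\in[e^{-L},1]$, let $x_t(\lambda)$ be the lowest state $x$ with $R(X_t\le x)\ge\lambda$. This state is live, and $x_H(\lambda)=1$. We impose the following requirements on the input.

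- At a special step $t$, require $\xi_t=1$. Since $X_{t-1}\le x$ implies $X_t\le\delta_t(x,1)$, we have $\delta_t(x_{t-1}(\lambda),1)\ge x_t(\lambda)$.
- On a block $(s,t]$, write $x=x_s(\lambda)$ and $z=x_t(\lambda)$. Require the event $A_x$ that the run from $x$ survives the block, and the event $G_{x,z}$ that the reflected run from $x$ ends at or above $z$.

By monotonicity, these requirements keep the run at or above $x_t(\lambda)$ at every boundary, so they imply $F$. Independence across blocks and Harris's inequality within blocks give

$$
\beta(F)\le k\log(1+\tau)+\sum_{\text{blocks}}\big(\beta(A_x)+\beta(G_{x,z})\big). \tag{B.2}
$$

Fix a block and a pair $(x,z)$ that occurs for some $\lambda$. Let $R'$ be the law of the block's bits under $R(\cdot\mid X_s\le x)$. By the chain rule and convexity of relative entropy,

$$
\mathrm{KL}(R'\|P)\le\frac{D_t-D_s}{R(X_s\le x)}\le\zeta .
$$

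Under this conditioning, the actual run is at or below $x$ at time $s$ and survives. Thus $R'(A_x)=1$, so $P(A_x^c)\le\zeta$ and $\beta(A_x)\le B$.

If $X_s\le x$ and $G_{x,z}$ fails, then $X_t<z$. Therefore

$$
R'(G_{x,z}^c)\le\frac{R(X_t<z)}{R(X_s\le x)}.
$$

Every $\lambda$ that uses the pair $(x,z)$ lies in the interval $\big(R(X_t<z),\,R(X_s\le x)\big]$. If these $\lambda$ have measure $w$ under $d\lambda/\lambda$, it follows that $w\le L$ and $R'(G_{x,z}^c)\le e^{-w}$. Hence $w\beta(G_{x,z})\le W$.

Both $x$ and $z$ are monotone in $\lambda$, so at most $2S$ pairs occur in each block. Averaging (B.2) over $\log\lambda$ uniform on $[-L,0]$ proves the lemma. ∎

**Two and three states.** The exponent $\gamma$ enters through the next lemma.

**Lemma B.3.** *Every program of width 2, monotone or not, satisfies $Q(F)\ge P(F)^\kappa/(1+\tau)$. The same holds with $P$ and $Q$ exchanged.*

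*Proof.* We prove the inequality for each event $\{X_t=z\}$ by induction on $t$.

If every state of layer $t-1$ has an edge to $z$, then $Q(X_t=z)\ge1-\theta=1/(1+\tau)$. Otherwise at most one state $x$ has such an edge, and the event has the form $\{X_{t-1}=x,\ \xi_t\in I\}$. The identity $\theta^\kappa=1-\theta$ gives $Q(\xi_t\in I)\ge P(\xi_t\in I)^\kappa$ for all $I\subseteq\{0,1\}$, which completes the induction.

Complementing the bits exchanges $P$ and $Q$. ∎

**Lemma B.4.** *For $H\ge2$ and $u\ge0$,*

$$
K_3(H,u)\le CH^\gamma(u+\log H),\qquad J_3(H)\le CH^\gamma\log^2H .
$$

*Proof.* We first show that a survival program $A$ of width 3 and length at most $T$ with $P(A^c)\le\zeta\le1/2$ satisfies

$$
Q(A^c)\le CT^\gamma\zeta^{1-\gamma}. \tag{B.3}
$$

Modify the run so that it restarts at the highest state whenever it would die. Let $E_i$ be the event of a restart at step $i$. Each $E_i$ is computed by a program of width 2, so $Q(E_i)\le CP(E_i)^{1-\gamma}$ by Lemma B.3.

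By monotonicity, the $P$-probability of dying from the highest state of any layer is at most $\zeta$. Hence $\sum_iP(E_i)\le\zeta/(1-\zeta)\le2\zeta$. A union bound and Hölder's inequality give (B.3).

Now apply Lemma B.2 with $L=1$, $T=\lceil H^{1-\gamma}\rceil$ and $\zeta=cH^{-\gamma}$. For small $c$, (B.3) gives $B\le\log2$. If $G$ and $w$ satisfy (B.1), then $R'(G)\ge w/2$. Lemma B.3 and (A.1) then give

$$
w\beta(G)\le\log(1+\tau)+2\kappa R'(G)\log\frac1{P(G)}\le C.
$$

So $W\le C$, and survival programs with $P(F)=e^{-u}$ satisfy $\beta(F)\le CH^\gamma(1+u)$. Lemma B.1(1) yields the bound on $K_3$.

For $J_3$, Lemma B.1(2) lets us consider only survival programs. Let $C_1$ be a large constant.

- If $\alpha\le1/H$, then $\alpha\beta\le C$ by (A.2).
- If $1/H<\alpha\le C_1\log H$, then $P(F)\ge1/(2H)$, so $\alpha\beta\le CH^\gamma\log^2H$.
- If $\alpha>C_1\log H$, then (B.3) gives $Q(F^c)\le e^{-(1-\gamma)\alpha/2}\le1/2$. Thus $\alpha\beta\le2\alpha Q(F^c)\le C$. ∎

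**Four or more states.** Fix $0<\omega<1/\gamma-1$ and put $\nu_S(H)=(\log^{(S-3)}H)^\omega$. Constants in the next theorem may also depend on $\omega$.

**Theorem B.5.** *For fixed $S\ge4$ and all large $H$, every survival program of width $S$ and length at most $H$, with $P(F)=e^{-u}$ and $0<u\le\sqrt H$, satisfies*

$$
\beta(F)\log(H/u)\le CH/\nu_S(H). \tag{B.4}
$$

*Moreover, $J_S(H)\le CH/\nu_S(H)$.*

*Proof.* We induct on $S$. Apply Lemma B.2 with

$$
L=\tfrac14\log(H/u)\ge\tfrac18\log H,\qquad \zeta=e^{-2L},\qquad
T=\begin{cases}\lceil(\log H)^{1+\omega}\rceil,&S=4,\\[2pt] \lfloor\log H/(8\log\tau)\rfloor,&S\ge5.\end{cases}
$$

Then $k\le ue^{3L}=He^{-L}$. For large $H$ we have $kL\le H^{0.9}$ and $k\le H/T$, so

$$
L\beta(F)\le CH^{0.9}+\frac{3H}{T}\,(LB+2SW). \tag{B.5}
$$

*Bounding $W$.* Suppose that $G$ and $w$ satisfy (B.1). If $w<e^{-L/2}$, then $w\beta(G)\le1$ by (A.2). Otherwise (A.1) gives

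$$
P(G^c)\le e^{-w}+e^{-L}\le e^{-w/2}.
$$

The last inequality holds because $e^{-w/2}-e^{-w}$ is unimodal and exceeds $e^{-L}$ at both $w=e^{-L/2}$ and $w=L$. So either $\beta(G)=0$, or $G$ is nonconstant with $\alpha(G)\ge w/2$. We conclude that $W\le2J_{S-1}(T)+1$.

*Bounding $B$.* We claim that $Q(A^c)\le1/(2L)$ for every $A$ in the definition of $B$. This gives $LB\le1$.

For $S\ge5$, (A.2) yields $Q(A^c)\le\tau^Te^{-2L}\le e^{-L}$.

For $S=4$, write $A=\bigcap_iA_i$, where $A_i$ is the event that the reflected run needs no reflection at step $i$. Each $A_i$ is a monotone program of width 3, and $P(A_i^c)\le e^{-2L}$. If $Q(A_i^c)=e^{-u_i}>0$, then Lemma B.4 applied to the dual of $A_i$ gives

$$
2L\le CT^\gamma(u_i+\log T).
$$

Since $T\le CL^{1+\omega}$ and $\gamma(1+\omega)<1$, we get $u_i\ge L^c$ for large $H$. Hence $Q(A^c)\le Te^{-L^c}\le1/(2L)$, as claimed.

*Proof of (B.4).* Inequality (B.5) now reads

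$$
L\beta(F)\le CH^{0.9}+CH\,\frac{J_{S-1}(T)+1}{T}.
$$

For $S=4$, Lemma B.4 gives $J_3(T)\le C\log H$, so the last fraction is at most $C/\nu_4(H)$. For $S\ge5$, induction bounds it by $C/\nu_{S-1}(T)\le C/\nu_S(H)$. This proves (B.4).

*Bounding $J_S$.* By Lemma B.1(2), consider a nonconstant survival program. If $\alpha\le1/H$, then $\alpha\beta\le C$ by (A.2). Otherwise $u\le\log(2H)\le\sqrt H$, and (B.4) applies. It remains to check that $\alpha\le\log(H/u)$. This is clear for $\alpha\le1$, and for $\alpha>1$ it follows from $u\le2e^{-\alpha}$. ∎

The next bound is uniform in the width.

**Lemma B.6.** *For $S\ge3$, $H\ge 3$ and $u\le10\log H$, we have $K_S(H,u)\le CSH/\log H$, where $C$ depends only on $\tau$.*

*Proof.* Pass to a survival program by Lemma B.1(1). Apply Lemma B.2 with $T=1$, $L=\frac12\log H$ and $\zeta=(1-\theta)^2/2$. Then $k\le C\sqrt H\log H$.

The only nonconstant increasing event on one bit is $\{\xi=1\}$. It fails with $P$-probability $1-\theta>\zeta$, so $B=0$. By (A.1), any $R'$ in (B.1) has $R'(\xi=0)\ge(1-\theta)/2$. For this event we therefore have $w\le C$, and so $W\le C$. ∎

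**Matching constructions.** For $S\ge4$, let $f_S(\alpha)=(\log^{(S-4)}\alpha)^{1/\gamma-1}\log^{(S-3)}\alpha$.

**Lemma B.7.**

1. *For $\beta\ge2$, there is a $(1,\beta)$-test of width 3 and length $O(\beta^{1/\gamma}\log\beta)$.*
2. *For fixed $S\ge4$, large $\alpha$ and $\alpha\le\beta\le e^\alpha$, there is an $(\alpha,\beta)$-test of width $S$ and length $O(\alpha\beta f_S(\alpha))$.*

*Proof.* (1) Take the conjunction of $m$ copies of the OR of $k=\lceil\log_{1+\tau}(em)\rceil$ bits. Then

$$
P(F^c)\le m(1+\tau)^{-k}\le e^{-1},\qquad \beta(F)\ge m\theta^k\ge m\theta\,(em)^{\gamma-1}\ge cm^\gamma.
$$

Choose $m$ of order $\beta^{1/\gamma}$.

(2) For $S=4$, dualize a $(1,2\alpha+1)$-test from part (1), and take the conjunction of $\lceil\beta\rceil\le e^{\alpha+1}$ copies. This is an $(\alpha,\beta)$-test of length $O(\beta\alpha^{1/\gamma}\log\alpha)$.

To pass from $S$ to $S+1$, put $z=\log(2\alpha+1)$. By induction and duality, there is a $(2\alpha+1,z)$-test of width $S$ and length $O(\alpha zf_S(z))$. The conjunction of $\lceil\beta/z\rceil$ copies is an $(\alpha,\beta)$-test of length $O(\alpha\beta f_S(z))=O(\alpha\beta f_{S+1}(\alpha))$. ∎

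## C Application to off-policy evaluation

**Lemma C.1 (State weights).** *Under A2 and for $S\ge2$, every state with $d_t^\pi(s)>0$ satisfies*

$$
\frac{d_t^\pi(s)}{d_t^\mu(s)}\le2\exp K_S\Big(H,\log\frac2{d_t^\pi(s)}\Big).
$$

*Proof.* Let $M_j^\pi,M_j^\mu$ be the state transition matrices. By A2, the matrices

$$
M_j^1=\frac{\tau M_j^\pi-M_j^\mu}{\tau-1},\qquad M_j^0=\frac{\tau M_j^\mu-M_j^\pi}{\tau-1}
$$

are stochastic. They satisfy $M_j^\pi=\theta M_j^1+(1-\theta)M_j^0$ and $M_j^\mu=(1-\theta)M_j^1+\theta M_j^0$. Thus $\{s_t=s\}$ is the acceptance event of a randomized program of width $S$.

Put $\eta=d_t^\pi(s)/(2d_t^\mu(s))$. Fixing the best outcome of the program's internal randomness gives a deterministic program with

$$
P(F)-\eta Q(F)\ge d_t^\pi(s)/2. \tag{C.1}
$$

We make it monotone layer by layer without decreasing this objective. Suppose that the states of layer $j-1$ are reachable and ordered by their likelihood ratios $\ell(x)=P(X_{j-1}=x)/Q(X_{j-1}=x)$. The pair $(x,\xi)$ has ratio $\ell=\ell(x)\tau^{2\xi-1}$. Redirect it to the state $z$ that maximizes

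$$
\ell\,P(F\mid z)-\eta\,Q(F\mid z),
$$

breaking ties in a fixed order. This cannot decrease the objective.

The values of $\ell$ assigned to each $z$ form an interval. Delete unused states and order the rest by these intervals. Then $\delta_j$ is monotone, and the new likelihood ratios are ordered because each is an average over its interval. In the last layer, acceptance is assigned to the larger ratios.

The resulting monotone program satisfies (C.1), so $P(F)\ge d_t^\pi(s)/2$ and $Q(F)\le1/\eta$. The claim follows from the definition of $K_S$. ∎

**Lemma C.2 (Upper bound).** *For $S,H\ge2$, clipped MIS has MSE at most 1 whenever*

$$
\log n\ge K_S\big(H,\log(16SH^3)\big)+C\log(SH),
$$

*where $C$ depends only on $\tau$.*

*Proof.* Call $(t,s)$ relevant if $d_t^\pi(s)\ge d_0:=1/(8SH^3)$. By Lemma C.1, relevant states have

$$
d_t^\mu(s)\ge d_*:=\tfrac12d_0\exp\big(-K_S(H,\log(2/d_0))\big).
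$$

Let $\mathcal E$ be the event that every relevant state has $n_{t,s}\ge nd_*/2$. The Chernoff bound gives $\mathbb P(\mathcal E^c)\le SHe^{-nd_*/8}$.

Put $e_t=\hat r_t+\hat M_tV_{t+1}^\pi-V_t^\pi$. Before clipping, the error telescopes:

$$
\hat v-v^\pi=\langle\hat d_1-d_1^\pi,V_1^\pi\rangle+\sum_t\langle\hat d_t,e_t\rangle .
$$

Condition on the data up to the states at step $t$, which determine $\hat d_t$ and $n_{t,s}$. If $n_{t,s}>0$, then $e_t(s)$ is a centered average of independent nonnegative variables with mean at most $H$ and second moment at most $\tau H^2$. Its conditional absolute mean is therefore at most $H\min\{2,\sqrt{\tau/n_{t,s}}\}$. If $n_{t,s}=0$, then $\hat d_t(s)=0$. The same conditioning gives $\mathbb E\hat d_t\le d_t^\pi$ by induction.

The clipped error is at most $H$. Treating relevant and other states separately, we obtain

$$
\mathrm{MSE}\le\frac{H^2}{\sqrt n}+2SH^3d_0+H^3\sqrt{\frac{2\tau}{nd_*}}+SH^3e^{-nd_*/8}.
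$$

Each term is at most $1/4$ once $nd_*\ge32\tau SH^6$. ∎

**Lemma C.3 (Lower bound).** *Suppose that a program of width $S$ and length at most $H/2$ has $P(F)\ge1/2$ and $Q(F)\le e^{-\beta}$. If $n\le e^\beta/2$, every estimator has MSE at least $H^2/128$ on some instance.*

*Proof.* Use the program as the dynamics, and let $\pi$ and $\mu$ play 1 with probabilities $\theta$ and $1-\theta$. Freeze the state when the program ends. In one MDP all rewards are zero. In the other, the accepting state pays 1 at each remaining step.

The two target values differ by some $\Delta\ge H/4$. The data agree unless an episode is accepted, so the two data laws have total variation distance at most $ne^{-\beta}\le1/2$. For any estimate, the two squared errors sum to at least $\Delta^2/2$. The average of the two risks is therefore at least $\Delta^2/8\ge H^2/128$. ∎

**Proof of Theorem 4.1.** For the upper bounds, use Lemma C.2 with $u=\log(16SH^3)=O(\log H)$.

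- For $S=2$, Lemma B.3 gives $K_2(H,u)\le\kappa u+\log(1+\tau)$.
- For $S=3$, Lemma B.4 gives $K_3(H,u)\le CH^\gamma\log H$.
- For $S\ge4$, Lemma B.1(1) and (B.4) give $K_S(H,u)\le CH/(\nu_S(H)\log H)$, for every fixed $\omega\in(0,1/\gamma-1)$.

For the lower bounds, combine Lemmas B.7 and C.3. For $S=3$, take $\beta=c(H/\log H)^\gamma$. For $S\ge4$, take $\alpha=\log H$ and

$$
\beta=\frac{cH}{\log H\,(\log^{(S-3)}H)^{1/\gamma-1}\log^{(S-2)}H}.
$$

For small $c$, these tests have length at most $H/2$. Letting $\omega\uparrow1/\gamma-1$ matches the two sides of part 3. ∎

**Proof of Theorem 4.2.** Lemmas C.2 and B.6 give the first claim. Trajectory importance sampling has MSE at most $H^2\tau^H/n$, so $\log N(S,H)\le CH$ for every $S$.

Now suppose that $S\ge c_0\log H$, and put $M=\lfloor c_0\log H/4\rfloor-1$. Choose a constant $\alpha_0\ge\log4$ large enough that Lemma B.7(2) applies and $H(2e^{-\alpha_0})^M\le1/2$ for large $H$. That lemma provides an $(\alpha_0,\alpha_0)$-test of width 4 and constant length $\ell$.

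Run this test $m=\lfloor H/(2\ell)\rfloor$ times, keeping a counter that starts at $M$. An acceptance raises the counter by one, capped at $M$, and a rejection lowers it by one. The whole program rejects if the counter ever reaches zero. Its width is at most $4(M+1)\le S$.

Under $P$, gambler's ruin and a union bound over the last visit to $M$ bound the rejection probability by $m(2e^{-\alpha_0})^M\le1/2$.

Under $Q$, survival requires at least $(m-M)/2\ge m/3$ acceptances, each of probability at most $1/4$. Hoeffding's inequality bounds the probability of this by $e^{-m/72}$. Lemma C.3 now gives $\log N(S,H)=\Omega(H)$. ∎
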